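# LOWER BOUNDS ON THE COST OF A STEP FOR NEWTON-LIKE METHODS WHICH ARE ONLY REQUIRED TO CONVERGE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a real system of $N$ equations in $N$ unknowns,

$$f_i(x_1,\dots,x_N)=0,\qquad i=1,\dots,N, \tag{1.1}$$

with a root $r$ at which the Jacobian matrix is nonsingular. Brown's method [4] treats the equations one at a time and converges quadratically at a cost of $N(N+3)/2$ scalar evaluations per step. One might expect a far cheaper step to suffice if the method is only required to converge, however slowly. For methods which are continuous, or differentiable at the root, we show that this is not so.

Our results concern deterministic methods without memory whose rules are semialgebraic. The evaluations may be chosen adaptively, and the rules may branch. We prove the following.

(I) Let $N\ge 9$, and let the step depend continuously on the coefficients of a linear system. If the method always uses fewer than $\lfloor (N-1)/4\rfloor^2$ evaluations, then on some nonsingular linear system the step is zero or points directly away from the root. If the method is also homogeneous (Definition 2.1), no choice of positive step lengths makes it locally convergent (Theorem 5.2).

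(II) Let the method be homogeneous, with an iteration function differentiable at the root. If it converges locally on every nonsingular linear system, then it uses at least $N(N+3)/2$ evaluations on almost every input. This holds even if any linear functional of $f$ counts as one evaluation (Theorem 6.2).

(III) If the method in (II) may be damped by a factor chosen with full knowledge of the system, it still needs $\frac12\lfloor (N-1)/4\rfloor^2$ evaluations of single equations in the worst case, for $N\ge9$ (Theorem 6.3).

Thus giving up quadratic convergence saves nothing in class (II), and at most a factor $8+o(1)$ among continuous homogeneous methods. Some regularity assumption is necessary, since a classical discontinuous method converges with $2N$ evaluations per step.

**2. Notation.** A *method* passes from a point $x$ to $F(x)=x+s$ after a bounded number of evaluations. An *evaluation* returns the value of one $f_i$ at one point, or one directional derivative of one $f_i$ at one point. The choice of the next evaluation, the decision to stop, and the step $s$ are semialgebraic functions of $x$ and the answers so far obtained. This covers every bounded program of arithmetic operations, real roots and comparisons.

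The lower bounds use only linear systems. Fix $x$ and write

$$f(x+v)=Av-b,\qquad s=s(A,b). \tag{2.1}$$

An evaluation then returns $A_i\cdot v-b_i$ or $A_i\cdot v$, where $A_i$ is the $i$th row of $A$. When $A$ is singular, and only then, the method may report a *breakdown* in place of a step. The *cost* of the method is the largest number of evaluations that it makes in one step on a linear system.

DEFINITION 2.1. A method is

(1) *continuous* if, for fixed $x$, the pairs $(A,b)$ with $b\ne0$ at which it does not break down form an open set, and $s$ is continuous on that set;

(2) *homogeneous* if, for nonsingular $A$, the step $s(A,b)$ does not depend on $x$, and $s(A,tb)=t\,s(A,b)$ for $t\ge0$;

(3) *linear* if it is homogeneous and $s(A,b)=M(A)b$ for nonsingular $A$, with some matrix $M(A)$.

Condition (1) restricts only the resulting step, not the rules which produce it. A homogeneous method is linear exactly when $F$ is differentiable at the root of each nonsingular linear system. In that case $F'(r)=I-M(A)A$. We do not assume that $M$ is continuous.

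DEFINITION 2.2. A *reversal* is a pair $(A,b)$, with $A$ nonsingular and $b\neq0$, such that $s(A,b)=-\lambda A^{-1}b$ for some $\lambda\ge0$.

Since $r=x+A^{-1}b$, at a reversal no positive multiple of the step reduces any norm of the error or of the residual.

We use two groups of standard facts about semialgebraic sets and maps [2, Chapters 2 and 9].

(S1) Images and closures do not increase dimension. If all fibres of a map have dimension at most $d$, the dimension of its domain exceeds that of its image by at most $d$. If a set of dimension $d$ is mapped into $\mathbb R^k$, almost every fibre has dimension at most $d-k$.

(S2) Given finitely many functions on a set $T$, there are relatively closed semialgebraic sets $\emptyset=T_0\subset\dots\subset T_l=T$ such that each difference $T_\nu\setminus T_{\nu-1}$ is a smooth submanifold, diffeomorphic to an open cube, on which the functions are smooth.

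**3. Brown's Method and Earlier Bounds.** Stage $i$ of Brown's method uses one value of $f_i$ and its derivatives in the $N-i+1$ directions left free by the preceding stages. Summing over $i$ gives $N(N+3)/2$, which is also the count given in [4] for the version with difference quotients. Brent [3] studied orthogonal variants.

On a linear system Brown's method is Gaussian elimination. It breaks down precisely when $A$ is singular, and otherwise $s=A^{-1}b$. It is therefore continuous and linear in our sense, in spite of its pivoting. Theorem 6.2 of [4] shows that $F'(r)=0$. Our result (II) says that a linear method becomes no cheaper when this is relaxed to a spectral radius less than one.

Rabin [11] proved that about $N^2/2$ scalar products with the rows are needed to solve a linear system exactly. Dereziński, Epperly and Meyer [5] proved that, for large $N$ and without the transpose, $\lceil N/2\rceil$ matrix-vector products are needed to halve the residual; see also [8]. These results bound the total work needed to reach a given accuracy. They do not prevent that work from being spread over many cheap steps, as it is in Example 7.1.

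The closest results on convergence alone come from mathematical economics. Saari and Simon [12] showed that a convergent adjustment process cannot dispense with much of the Jacobian matrix. Jordan [9] bounded the dimension of the information required by a locally stable process, using a homotopy between the adjustment and the true direction of the root. We borrow that idea. To our knowledge those arguments do not cover adaptively chosen evaluations, which may depend on every entry of the Jacobian and may vary discontinuously with the data.

The use of cohomology to force discontinuity in an algorithm is due to Smale [13]. Our Lemma 5.1 is modelled on the Lefschetz hyperplane theorems for complements [7], but is proved directly.

**4. Systems Which a Step Cannot Distinguish.** Let $N\ge9$, and put

$$p=\Big\lfloor \frac{N-1}{4}\Big\rfloor,\qquad h=p-1,\qquad k=N-h,\qquad \gamma=k-p-1=N-2p.$$

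Then

$$2\gamma\ge N+1,\qquad \gamma\ge p. \tag{4.1}$$

Fix an $N\times h$ matrix $U$ in which every $h$ rows are independent, for instance a Vandermonde matrix. Let $\mathcal U$ be its column space. We consider only matrices $A=[\,U\ \ E\,]$, with $E$ of size $N\times k$. The inputs $y=(E,b)$ form a vector space $Y$ of dimension $n=Nk+N$.

We give the method $b$ free of charge. An evaluation then amounts to a *query*, which names a row $i$ and a vector $v\in\mathbb R^k$ and receives the answer $E_i\cdot v$.

Throughout this section we fix a semialgebraic procedure which makes fewer than $p^2$ queries and then returns $s\in\mathbb R^N$ or breaks down. If it returns $s=(s',s'')\in\mathbb R^h\times\mathbb R^k$, we append a *final round* in which $s''$ is queried in every row.

Let $V_i^t(y)$ be the span of the vectors put to row $i$ among the first $t$ queries. Let $V_i(y)$ be this span at the end, including the final round. By induction on $t$, the inputs with the same $b$ and the same first $t$ answers as $y$ form the affine space

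$$\{(E+\Delta,b):\ \Delta_i\perp V_i^t(y)\ \text{for all } i\}. \tag{4.2}$$

We call it a *$t$-cell*, and after the last query simply a *cell*. The outcome of the procedure is constant on each cell.

Let $H(y)$ consist of the $h$ rows queried most often, with ties broken by index. A row outside $H(y)$ receives at most $p-1$ queries before the final round, since otherwise $p$ rows would each receive at least $p$. It therefore receives at most $p$ queries in all. Define

$$K(y)=\bigcup_{i\notin H(y)}V_i(y).$$

This is a closed cone of dimension at most $p$, constant on each cell.

LEMMA 4.1. *If every matrix $A$ in the cell of $y=(E,b)$ is singular, then $Ev\in\mathcal U$ for some nonzero $v\in K(y)$.*

Proof. Suppose first that $A$ has the largest rank occurring in the cell. Choose nonzero vectors $u$ and $(w,v)$ with $u^TA=0$ and $Uw+Ev=0$. Since $U$ is injective, $v\neq0$. Since $u^TU=0$, more than $h$ entries of $u$ are nonzero, so $u_i\ne0$ for some $i\notin H(y)$.

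If $v\notin V_i(y)$, choose $d\perp V_i(y)$ with $d\cdot v\ne0$, and add $d$ to $E_i$. The new input lies in the same cell. The $i$th coordinate vector is outside the column space of $A$, and $(0,d)$ is outside its row space, so the rank has increased. This is impossible. Hence $v\in V_i(y)\subset K(y)$.

The matrices of largest rank are dense in the cell. The general case follows by taking $\|v\|=1$ and passing to a limit. Q.E.D.

The next lemma says that the procedure can query solutions of the system only on a small set of inputs.

LEMMA 4.2. *Fix $b$ and $j\in\{1,2\}$. Consider the triples $(E,W,\tau)$ in which*

(1) *$W$ is a $j$-dimensional subspace of $\mathbb R^k$ spanned by $W\cap K(E,b)$, and*

(2) *$\tau$ is a linear functional on $W$ such that $Ev-\tau(v)b\in\mathcal U$ for all $v\in W$.*

*These triples form a set of dimension at most $Nk-j\gamma$.*

Proof. We encode each triple by finitely many discrete choices and $Nk-j\gamma$ real numbers. First record $H=H(y)$ and the $hk$ entries of the rows $E_H$. Condition (2) is equivalent to

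$$E_i\cdot v=\tau(v)b_i+U_iU_H^{-1}\big(E_Hv-\tau(v)b_H\big),\qquad i\notin H,\quad v\in W. \tag{4.3}$$

Let $W_t$ be the sum of the spaces $W\cap V_i^t$ over $i\notin H$. It grows from $0$ to $W$, by at most one dimension per query. For $1\le\ell\le j$, let $t_\ell$ be the time at which its dimension reaches $\ell$. Choose

$$v_\ell\in (W\cap V_i^{t_\ell})\setminus W_{t_\ell-1},$$

where $i\notin H$ is the row queried at that time. Then $W_{t_\ell-1}$ is spanned by $v_1,\dots,v_{\ell-1}$.

Record $t_\ell$, the number $\tau(v_\ell)$, and $p$ coefficients expressing $v_\ell$ through the vectors put to that row up to time $t_\ell$. With this record, $v_\ell$ can be computed before query $t_\ell$ is answered.

Just before query $t_\ell$, insert a query of $v_\ell$ in each of the $k$ rows outside $H$. Call a query *fresh* if its vector is independent of those previously put to the same row. Every inserted query is fresh. Otherwise $v_\ell\in V_i^{t_\ell-1}+W_{t_\ell-1}$ for some $i\notin H$, and hence

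$$v_\ell\in (W\cap V_i^{t_\ell-1})+W_{t_\ell-1}=W_{t_\ell-1},$$

contrary to its choice.

At the end, query all coordinate vectors in all rows outside $H$. These rows have now received exactly $k^2$ fresh queries. The $jk$ inserted answers are given by (4.3), and we record the other $k^2-jk$. Answers to queries which are not fresh follow by linearity.

From the record we can replay the procedure and recover $(E,W,\tau)$ by a semialgebraic map. The number of real numbers used is

$$hk+j(p+1)+k^2-jk=Nk-j\gamma.$$

The result follows from (S1). Q.E.D.

Let $D$ be the set of $y$ such that $b=0$ or every matrix in the cell of $y$ is singular. For $\sigma\in\mathbb R^k$ define

$$X_\sigma=\{y:\ b-E\sigma\in\mathcal U\},\qquad B_\sigma=\{y\in D:\ \sigma\in K(y)\}.$$

Thus $X_\sigma$ consists of the systems having a solution whose last $k$ coordinates are $\sigma$. It is a linear subspace of codimension $k$ in $Y$. The sets $D$ and $B_\sigma$ are semialgebraic unions of cells.

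LEMMA 4.3. *There is a $\sigma\ne0$ such that $B_\sigma$ has codimension at least $N+1$ in $Y$, and $B_\sigma\cap X_\sigma$ has codimension at least $N$ in $X_\sigma$.*

Proof. The set $\{b=0\}$ has dimension $n-N$. Lemma 4.1, and Lemma 4.2 with $j=1$ and $\tau=0$, therefore give $\dim D\le n-\gamma$. So the pairs $(y,\sigma)$ with $y\in B_\sigma$ form a set of dimension at most $n-\gamma+p$. For almost every $\sigma$,

$$\dim B_\sigma\le n-\gamma+p-k=n-2\gamma-1\le n-N-1.$$

Now consider the pairs with $\sigma\ne0$ and $y\in B_\sigma\cap X_\sigma$. There are two cases.

If $b\in\mathcal U$, then $E\sigma\in\mathcal U$, and Lemma 4.2 applies with $W=\mathbb R\sigma$ and $\tau=0$. Allowing $h$ parameters for $b$ and one for $\sigma\in W$, these pairs have dimension at most

$$Nk-\gamma+h+1\le n-N.$$

If $b\notin\mathcal U$, take $v$ from Lemma 4.1. Since $Ev\in\mathcal U$ and $E\sigma\notin\mathcal U$, the vectors $v$ and $\sigma$ are independent. Lemma 4.2 applies to their span $W$, with $\tau(v)=0$ and $\tau(\sigma)=1$. Allowing $N$ parameters for $b$ and one for $\sigma$ on the line $\tau=1$, these pairs have dimension at most

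$$n-2\gamma+1\le n-N.$$

Both estimates use (4.1). By (S1), $\dim(B_\sigma\cap X_\sigma)\le n-k-N$ for almost every $\sigma$. Q.E.D.

**5. The Lower Bound for Continuous Methods.** All cohomology is singular cohomology with coefficients in $\mathbb Z/2$. We need the Thom isomorphism in the following form [10, §§10–11].

THEOREM 5.1. *Let $O$ be open in a real affine space, and let $S$ be a smooth submanifold of codimension $c$, closed in $O$. Then $H^j(O,O\setminus S)\cong H^{j-c}(S)$. This isomorphism commutes with restriction to any affine subspace transverse to $S$.*

Removing one stratum of (S2) at a time, we obtain

$$H^j(O,O\setminus S)=0\qquad (j<c) \tag{5.1}$$

whenever $S$ is semialgebraic, closed in $O$, and of codimension at least $c$.

We keep the procedure of Section 4. For use in Section 6, let $Y_0$ be the set of inputs giving prescribed answers to an initial string of queries which does not depend on $b$. For the present section the string may be taken empty, so that $Y_0=Y$. Put $X_0=X_\sigma\cap Y_0$. Since $b$ is unrestricted, $X_0$ is an affine subspace of codimension $k$ in the affine space $Y_0$. In the next two lemmas we assume

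$$\sigma\ne0,\qquad \operatorname{codim}_{Y_0}(B_\sigma\cap Y_0)\ge N+1,\qquad \operatorname{codim}_{X_0}(B_\sigma\cap X_0)\ge N. \tag{5.2}$$

LEMMA 5.1. *Let $Z\subset D\cap Y_0$ be a closed semialgebraic union of cells. Then the restriction map*

$$H^{N-1}(Y_0\setminus Z)\longrightarrow H^{N-1}(X_0\setminus Z)$$

*is injective.*

Proof. *Step 1. Arrange the cells into bundles.* Call $S$ a *$t$-block* if it is a connected, smooth, semialgebraic submanifold and a union of $t$-cells, and the orthogonal projectors onto the spaces $V_i^t(y)$ are smooth on $S$. At the end of the initial string, $Y_0$ is a block.

On a $t$-block, let $\rho(y)$ be obtained by keeping $b$ and projecting each $E_i$ onto $V_i^t(y)$. This is a smooth retraction whose fibres are the $t$-cells. Its image $T$ is therefore a submanifold, and $y\mapsto(\rho(y),y-\rho(y))$ identifies $S$ with a smooth vector bundle over $T$.

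The spaces $V_i^{t+1}$ depend only on $\rho(y)$. Apply (S2) on $T$ to their projectors and take inverse images under $\rho$. This gives a chain of relatively closed subsets of $S$ whose differences are $(t+1)$-blocks. (After the procedure has stopped, we leave the spaces unchanged.)

Continue through the last query. Then apply (S2) once more on each base $T$, to the indicator functions of the conditions $y\in Z$ and $\sigma\in K(y)$. We obtain a finite chain of closed subsets of $Y_0$. Intersecting it with $Z$ gives closed sets

$$\emptyset=Z_0\subset Z_1\subset\dots\subset Z_l=Z.$$

Each difference $S_\nu=Z_\nu\setminus Z_{\nu-1}$ is a smooth submanifold, and is a vector bundle over an open cube with cells as fibres. The condition $\sigma\in K(y)$ holds everywhere on $S_\nu$ or nowhere on it.

*Step 2. Compare one bundle with its intersection with $X_0$.* Put $O_\nu=Y_0\setminus Z_\nu$. We claim that the restriction

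$$r_j:\ H^j(O_{\nu-1},O_\nu)\longrightarrow H^j(O_{\nu-1}\cap X_0,\ O_\nu\cap X_0)$$

is bijective for $j\le N-1$ and injective for $j=N$.

If $\sigma\in K(y)$ on $S_\nu$, then $S_\nu\subset B_\sigma$. By (5.1) and (5.2), the source vanishes for $j\le N$ and the target vanishes for $j\le N-1$. This proves the claim in that case.

Otherwise $\sigma\notin V_i(y)$ for each $i\notin H(y)$. By (4.2), the $k$ numbers $E_i\cdot\sigma$, $i\notin H(y)$, can be varied freely within a cell. The corresponding coordinate vectors span a complement of $\mathcal U$, because $U_{H(y)}$ is invertible. Hence the linear map

$$y\longmapsto b-E\sigma \pmod{\mathcal U}$$

sends each cell in $S_\nu$ onto $\mathbb R^N/\mathcal U$. It follows that $S_\nu$ is transverse to $X_0$, and that $S_\nu\cap X_0$ is an affine bundle over the same cube. Both are contractible, so $r_j$ is bijective for every $j$ by Theorem 5.1.

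*Step 3. Remove the bundles in turn.* We show by induction on $\nu$ that $H^j(O_\nu)\to H^j(O_\nu\cap X_0)$ is bijective for $j\le N-2$ and injective for $j=N-1$. For $\nu=0$ both spaces are affine. For the inductive step, compare the exact sequence

$$H^j(O_{\nu-1},O_\nu)\to H^j(O_{\nu-1})\to H^j(O_\nu)\to H^{j+1}(O_{\nu-1},O_\nu)\to H^{j+1}(O_{\nu-1})$$

with its restriction to $X_0$.

For $j\le N-1$, the first restriction map is surjective and the second and fourth are injective, so the third is injective. For $j\le N-2$, the second and fourth are surjective and the fifth is injective, so the third is surjective. The case $\nu=l$ is the lemma. Q.E.D.

LEMMA 5.2. *Suppose, in addition to (5.2), that*

(1) *$Y_0$ contains inputs with $A$ nonsingular, and the procedure breaks down at none of them;*

(2) *the inputs of $Y_0$ with $b\ne0$ and no breakdown form an open subset of $Y_0$, on which $s$ is continuous.*

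*Then $Y_0$ contains a reversal.*

Proof. Suppose that it does not. Let $Z$ be the set of inputs in $Y_0$ at which $b=0$, or the procedure breaks down, or $s=0$. It is a semialgebraic union of cells, and it is closed by (2). If a cell has $b\ne0$ and contains a nonsingular matrix, its step is defined and nonzero. Hence $Z\subset D$.

The step is a continuous map $s:Y_0\setminus Z\to\mathbb R^N\setminus\{0\}$. Let $\omega\in H^{N-1}(Y_0\setminus Z)$ be the pullback of the generator.

Fix a nonsingular $A_0$ occurring in $Y_0$, and let $b$ range over the unit sphere. As there is no reversal, the segment from $s(A_0,b)$ to $A_0^{-1}b$ misses the origin. On this sphere $s$ is therefore homotopic to a linear isomorphism, and $\omega\ne0$.

By Lemma 5.1, $\omega$ remains nonzero on $X_0\setminus Z$. Let $C$ be the closure of $B_\sigma\cap X_0$. It has codimension at least $N$ in $X_0$, so by (5.1)

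$$\omega\ \text{remains nonzero on}\ X_0\setminus(Z\cup C). \tag{5.3}$$

For $y\in X_0$ put $z(y)=(w,\sigma)$, where $w$ is the unique solution of $Uw=b-E\sigma$. Then $Az(y)=b$. The map $z$ is continuous and nowhere zero on the affine space $X_0$. It is therefore null-homotopic as a map into $\mathbb R^N\setminus\{0\}$.

Suppose that $s(y)=-\lambda z(y)$ at some $y\in X_0\setminus Z$, with $\lambda>0$. The final round has then queried $-\lambda\sigma$ in every row. So $\sigma\in K(y)$, and $E\sigma$ is constant on the cell of $y$. Every system in that cell has the solution $z(y)$ and the step $-\lambda z(y)$. None of them can be nonsingular, since it would be a reversal. Thus $y\in B_\sigma\cap X_0\subset C$.

Consequently, on $X_0\setminus(Z\cup C)$ the segment from $s$ to $z$ misses the origin. There $s$ is null-homotopic, which contradicts (5.3). Q.E.D.

THEOREM 5.2. *Let $N\ge9$. Every continuous method of cost less than $\lfloor (N-1)/4\rfloor^2$ has a reversal.*

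*If the method is also homogeneous, there are a nonsingular linear system and starting points $x^0\neq r$ arbitrarily close to its root with the following property. For all positive step lengths $\alpha_\nu$, the iteration*

$$x^{\nu+1}=x^\nu+\alpha_\nu\big(F(x^\nu)-x^\nu\big) \tag{5.4}$$

*satisfies $\|x^{\nu+1}-r\|\ge\|x^\nu-r\|$ for every $\nu$.*

Proof. For the first assertion, take $\sigma$ from Lemma 4.3 and apply Lemma 5.2 with $Y_0=Y$.

Let $(A,b)$ be the reversal, and start at $x^0=r-tA^{-1}b$ with any $t>0$. By homogeneity and induction, the iterates stay on this ray and satisfy

$$x^{\nu+1}-r=(1+\alpha_\nu\lambda)(x^\nu-r).\qquad\text{Q.E.D.}$$

**6. Differentiable Iteration Functions.** We now consider linear methods, with no assumption of continuity. We use the following theorem of Gerstenhaber [6].

THEOREM 6.1. *A linear space of real nilpotent $N\times N$ matrices has dimension at most $N(N-1)/2$.*

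Consider any bounded semialgebraic procedure which applies adaptively chosen linear functionals to a vector of data. Omit each functional which is a linear combination of earlier ones, since its answer is already known.

Call an input *regular* if its list of answers $\eta\in\mathbb R^\mu$ has a neighbourhood, consisting of complete lists of answers, on which all the rules used are smooth. In particular, the discrete decisions are constant on a sufficiently small such neighbourhood.

LEMMA 6.1. *All inputs outside a semialgebraic set of positive codimension are regular.*

Proof. The possible lists of the first $t$ answers form a semialgebraic subset of $\mathbb R^t$. By (S2), outside an exceptional set of dimension less than $t$, each such list is an interior point near which the next rule is smooth. The inputs giving any one list form an affine space of codimension $t$. By (S1), the inputs giving an exceptional list have positive codimension. There are only finitely many values of $t$. Q.E.D.

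THEOREM 6.2. *Allow any linear functional of $(A,b)$ as one evaluation. Suppose that a linear method converges locally on every nonsingular linear system, that is, $I-M(A)A$ always has spectral radius less than one. Then it makes at least $N(N+3)/2$ evaluations on almost every input $(A,b)$. Brown's method attains this number.*

Proof. Take a regular input with $A=A_0$ nonsingular. Let $\eta\in\mathbb R^\mu$ be its answers, and let $L$ be the affine space of inputs with these answers. Then

$$\dim L=N^2+N-\mu.$$

Write $\ell_t=\ell_t(\eta_1,\dots,\eta_{t-1})$ for the $t$th functional. The same smooth rules apply near every point of $L$. If $b$ is varied in the direction $\dot b$, the answers therefore vary by

$$\dot\eta_t=\ell_t[0,\dot b]+\sum_{u<t}\frac{\partial \ell_t}{\partial\eta_u}[A,b]\ \dot\eta_u, \tag{6.1}$$

where the brackets denote application of a functional. The step varies by $\sum_t(\partial s/\partial\eta_t)\dot\eta_t$.

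The functionals $\ell_t$ and $\partial\ell_t/\partial\eta_u$, and the vectors $\partial s/\partial\eta_t$, are constant on $L$. By induction in (6.1), $\partial s/\partial b$ is a matrix $P$ of polynomials on $L$. It equals $M(A)$ wherever $A$ is nonsingular, and such points are dense in $L$.

At those points the eigenvalues of $PA$ lie in the disc $|\zeta-1|<1$. Hence the polynomial $\det P\,\det A$ is bounded on $L$ and is not identically zero. It is thus a nonzero constant, and so is each of its two factors.

In particular, $A$ and $M(A)$ are nonsingular throughout $L$. As $M(A)b=s$ is constant on $L$, the matrix $A$ determines $b$. So $L$ projects injectively onto an affine space of matrices $A_0+\mathcal N$, on which the determinant is constant.

For $\Delta\in\mathcal N$ we then have $\det(I+tA_0^{-1}\Delta)=1$ for all $t$, so $A_0^{-1}\Delta$ is nilpotent. Theorem 6.1 gives $\dim L\le N(N-1)/2$, and therefore $\mu\ge N(N+3)/2$. The last assertion was shown in Section 3. Q.E.D.

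This proof uses the boundedness of the eigenvalues, which is lost if a damping factor is supplied from outside. The topological argument covers that case.

THEOREM 6.3. *Let $N\ge9$, and count evaluations of single equations as in Section 2. If a linear method has cost $m<\frac12\lfloor (N-1)/4\rfloor^2$, then $M(A)A$ has a real eigenvalue $\le0$ for some nonsingular $A$. For that system, no positive step lengths make (5.4) locally convergent.*

Proof. Restrict the method to $Y$, regarding the entries of $b$ as its first $N$ answers. By Lemma 6.1 choose a regular input $(E^0,b^0)$ with nonsingular matrix. Let $\eta^0\in\mathbb R^\mu$, $\mu\le m$, be its remaining answers. For $b$ near $b^0$ and $\eta$ in a small ball $\Omega$ about $\eta^0$, the queried rows $i_t$ are constant, and the vectors $v_t$ and $s$ are smooth functions of $(b,\eta)$.

Define a new procedure on $Y$. It first makes the queries of the old one, with $b^0$ in place of $b$. It breaks down unless the answers form a point $\eta\in\Omega$. Otherwise it makes the further queries

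$$\dot\eta_t=E_{i_t}\cdot\Big(\frac{\partial v_t}{\partial b}\,b+\sum_{u<t}\frac{\partial v_t}{\partial\eta_u}\,\dot\eta_u\Big),\qquad t=1,\dots,\mu,$$

and returns

$$\frac{\partial s}{\partial b}\,b+\sum_t\frac{\partial s}{\partial\eta_t}\,\dot\eta_t.$$

Here all the partial derivatives are those of the rules at $(b^0,\eta)$. By the chain rule, the result is $M(A)b$ when $A$ is nonsingular.

This procedure makes at most $2m<p^2$ queries, so Lemma 4.3 supplies a vector $\sigma$. For $\eta\in\Omega$, let $Y_\eta$ be the set of inputs whose first $\mu$ answers are $\eta$. It has codimension $\mu$ in $Y$, and $X_\sigma\cap Y_\eta$ has codimension $\mu$ in $X_\sigma$. By (S1), condition (5.2) holds with $Y_0=Y_\eta$ for almost every $\eta\in\Omega$.

The affine spaces $Y_\eta$ vary continuously with $\eta$. We may therefore choose such an $\eta$ so close to $\eta^0$ that $Y_\eta$ contains a nonsingular matrix. On $Y_\eta$ the new procedure never breaks down, and its output is a polynomial in $(E,b)$.

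Lemma 5.2 now gives $M(A)b=-\lambda A^{-1}b$, with $A$ nonsingular, $b\ne0$ and $\lambda\ge0$. Thus $-\lambda$ is an eigenvalue of $M(A)A$. The last assertion follows as in Theorem 5.2. Q.E.D.

In the language of preconditioning, no semialgebraic preconditioner which is applied with so few evaluations, its construction included, can move the spectrum of every nonsingular matrix into the open right half-plane.

**7. Examples.** The following methods, which are classical or simple variants of classical ones, show the part played by our hypotheses. Norms are Euclidean unless marked otherwise, and $\kappa=\|A\|\,\|A^{-1}\|$.

EXAMPLE 7.1. Evaluate $f(x)$, choose the first index $i$ for which $|f_i(x)|$ is largest, evaluate $\nabla f_i(x)$, and put

$$F(x)=x-\frac{f_i(x)}{\|\nabla f_i(x)\|^2}\,\nabla f_i(x).$$

This is relaxation by the maximal residual [1], also called the greedy Kaczmarz method. It is homogeneous and has cost $2N$. On a linear system,

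$$\|F(x)-r\|^2=\|x-r\|^2-\frac{b_i^2}{\|A_i\|^2}\le\Big(1-\frac1{N\kappa^2}\Big)\|x-r\|^2 .$$

For a continuously differentiable system with nonsingular Jacobian $A$ at $r$, the inequality holds up to a term $o(\|x-r\|^2)$. The method is therefore locally convergent under Brown's hypotheses. Hence continuity cannot be omitted from Theorem 5.2, nor linearity from Theorems 6.2 and 6.3.

EXAMPLE 7.2. For $b\ne0$ put $w_i=\max(0,\,2|b_i|-\|b\|_\infty)$ and

$$s=\frac{\sum_i w_i b_i A_i^T}{\sum_i w_i\|A_i\|^2}.$$

This method is continuous and homogeneous. Its iterate is a convex combination of projections onto equations with $|b_i|>\frac12\|b\|_\infty$, so it converges by the same estimate, with $4N$ in place of $N$. It uses $2N$ evaluations when one residual dominates and $N^2+N$ when all are nearly equal in size. Thus Theorem 5.2, unlike Theorem 6.2, cannot be extended from the worst input to almost every input.

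EXAMPLE 7.3. If arbitrary linear functionals are allowed, then $b$ and $g=A^Tb$ cost $2N$ evaluations together. The step $s=\|b\|^2g/\|g\|^2$ is continuous, and multiplies the squared error by at most $1-\kappa^{-2}$. The step $s=g$ is linear, with $M(A)A=A^TA$ positive definite. So Theorems 5.2 and 6.3 depend on evaluating the equations one at a time, as Brown does.

TABLE 1

*Least cost of a homogeneous semialgebraic method converging on all nonsingular linear systems, $N\ge9$*

| Requirement | Lower bound | Upper bound |
|---|---|---|
| Differentiable at the root | $N(N+3)/2$ | $N(N+3)/2$ |
| Differentiable at the root, damping free | $\frac12\lfloor (N-1)/4\rfloor^2$ | $N(N+3)/2$ |
| Continuous, damping free | $\lfloor (N-1)/4\rfloor^2$ | $N(N+3)/2$ |
| No regularity | not considered | $2N$ |

REMARK. The second and third lines of Table 1 determine the order of the cost but not its constant. We do not know whether any method in those two classes costs less than Brown's.
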